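\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\st}{\mathop{\mathrm{subject\,\,to}}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\hx{\hat{x}}
\def\tx{\tilde{x}}
\def\hbeta{\hat{\beta}}
\def\tbeta{\tilde{\beta}}

\title{The Cost of a Regularization Path, \\ and a Stagewise Algorithm that Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stagewise algorithm traces an entire regularization path in one pass, at the price of one gradient and one linear minimization per step. Its estimates need not approach the exact solutions, however small the step size. We ask how accurate a whole path can be made with $k$ such steps. For a convex loss that is smooth with respect to the regularizing norm, the optimal worst-case suboptimality is of order $k^{-2/3}$, compared with $k^{-1}$ for a single solution. This rate is attained, for every norm and uniformly along the path, by stagewise with a fixed step size and a shrinkage factor of about $1-k^{-2/3}$ at step $k$.

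A matching lower bound holds already for the lasso: a path of accuracy $\gamma$ may have to visit on the order of $\gamma^{-3/2}$ variables and have $\ell_1$ length of order $\gamma^{-1/2}$. We also determine the cost of a path for arbitrary deterministic first-order methods. It is $\gamma^{-(3q-2)/(2q+4)}$ under $\ell_q$ regularization with $2<q<\infty$ and, up to logarithms, $\gamma^{-1}$ under $\ell_1$ and $\gamma^{-3/2}$ under $\ell_\infty$. In each case a path is polynomially more expensive than any one point on it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f:\R^n\to\R$ be a differentiable convex loss, and let $g$ be a norm, with dual norm $g^*$. We study the regularization path
\begin{equation}
\label{eq:prob}
\hx(t)\in\argmin_{x\in\R^n}\, f(x) \;\,\st\;\, g(x)\le t,
\end{equation}
and write $v(t)=f(\hx(t))$ for the optimal value, a convex function of $t\ge0$. Throughout, we assume that
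\begin{equation}
\label{eq:smooth}
g^*\big(\nabla f(x)-\nabla f(x')\big)\le L\, g(x-x') \quad\text{for all } x,x'.
\end{equation}
The leading example is the lasso, where $f(\beta)=\frac12\|y-X\beta\|_2^2$, $g$ is the $\ell_1$ norm, and $L$ is the largest squared $\ell_2$ norm of a column of $X$. \citet{tibs} proposed to approximate the path by the following extension of forward stagewise regression.

\begin{algorithm}[\textbf{Stagewise with constant shrinkage}]
\label{alg:const}
\hfill\par\smallskip\noindent
Given $\epsilon>0$ and $\alpha\in(0,1]$, start from $x^{(0)}=0$, $t_0=0$. For $k=1,2,3,\ldots$, set
\begin{gather}
\nonumber
x^{(k)}=\alpha x^{(k-1)}+\Delta, \qquad t_k=\alpha t_{k-1}+\epsilon, \\
\label{eq:dir}
\text{where}\;\, \Delta\in\argmin_{z\in\R^n}\,\langle\nabla f(x^{(k-1)}),z\rangle \;\,\st\;\, g(z)\le\epsilon.
\end{gather}
\end{algorithm}

The iterate $x^{(k)}$ serves as an estimate of $\hx(t_k)$. The steps are cheap: $\Delta$ can be taken to involve one variable for the lasso, one group for the group lasso, and a matrix of rank one for the trace norm. For pure stagewise ($\alpha=1$), Theorem 1 of \citet{tibs} gives
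\begin{equation}
\label{eq:old}
f(x^{(k)})-v(t_k)\le Lt_k^2+L\epsilon t_k.
\end{equation}
The first term does not vanish as $\epsilon\to0$. Shrinkage ($\alpha<1$) was introduced there in order to remove it, with a guarantee that requires an extra assumption on the iterates and comes with no rate. The same paper contrasts stagewise with the Frank-Wolfe algorithm, which does produce solutions but spends many steps relearning them at each new value of $t$. It suggests that this forgetting may be what makes exactness possible.

This raises a quantitative question. \emph{How many stagewise steps does an accurate path require, and how much of its history must the algorithm discard along the way?} To make it precise, call a map $\tx:[0,T]\to\R^n$ a \emph{$\gamma$-path} if
\begin{equation*}
g(\tx(t))\le t \quad\text{and}\quad f(\tx(t))\le v(t)+\gamma \quad\text{for all } t\in[0,T].
\end{equation*}
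Its \emph{length} is its total variation in the norm $g$. A pure stagewise path has length at most $T$, and length in excess of $T$ measures how much of the earlier fitting gets undone. The scale-free measure of accuracy is
\begin{equation*}
\kappa=LT^2/\gamma.
\end{equation*}
A single solution takes $O(\kappa)$ Frank-Wolfe steps, so one might hope that a well designed single pass would deliver the whole path in $O(\kappa)$ steps as well. We will see that the right order is $\kappa^{3/2}$.

\subsection{Summary of contributions}

The optimal algorithm keeps the step size fixed, and lets the shrinkage fade at a particular rate.

\begin{algorithm}[\textbf{Stagewise with fading shrinkage}]
\label{alg:fade}
\hfill\par\smallskip\noindent
Given $\epsilon>0$, start from $x^{(0)}=0$, $t_0=0$. For $k=1,2,3,\ldots$, with $\Delta$ as in \eqref{eq:dir}, set
\begin{equation*}
x^{(k)}=\alpha_k x^{(k-1)}+\Delta, \qquad t_k=\epsilon k^{2/3}, \qquad
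\text{where}\;\, \alpha_k=\frac{k^{2/3}-1}{(k-1)^{2/3}}, \;\; \alpha_1=0.
\end{equation*}
Report $\tx(0)=0$, and $\tx(t)=(t/t_k)\,x^{(k)}$ for $t\in(t_{k-1},t_k]$.
\end{algorithm}

Note that $1-\alpha_k\sim k^{-2/3}$, and that the schedule does not involve $L$, $T$ or $\gamma$. Our results fall under three headings.

\begin{enumerate}
\item {\it An accurate path in one pass.} For every norm, Algorithm \ref{alg:fade} replaces the right-hand side of \eqref{eq:old} by $4L\epsilon t_k$. It thus computes a $\gamma$-path in $\lceil 8\kappa^{3/2}\rceil$ steps, and this path has length $O(T\sqrt\kappa)$.

\item {\it Neither the steps nor the forgetting can be reduced.} There are lasso problems on which every $\gamma$-path uses $\Omega(\kappa^{3/2})$ distinct variables and has length $\Omega(T\sqrt\kappa)$. It follows also that constant shrinkage cannot recover the path in general.

\item {\it A path is harder than a point, for any first-order method.} Allowing arbitrary deterministic computation between gradient evaluations, the worst-case numbers of evaluations in high dimension are as follows. The first and last columns suppress factors logarithmic in $\kappa$ and $n$. The top row is classical, and the bottom row is proved here.
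\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
& $\ell_1$ & $\ell_q$, $2<q<\infty$ & $\ell_\infty$ \\
\hline
One solution & $\kappa^{1/2}$ & $\kappa^{q/(q+2)}$ & $\kappa$ \\
Whole path & $\kappa$ & $\kappa^{(3q-2)/(2q+4)}$ & $\kappa^{3/2}$ \\
\hline
\end{tabular}
\end{center}
In particular, no such method has a guarantee for general norms that improves on Algorithm \ref{alg:fade} by more than a logarithm.
\end{enumerate}

Section \ref{sec:props} explains where the schedule comes from and reviews earlier work. Section \ref{sec:bounds} states the results, and Section \ref{sec:disc} discusses what remains open. The theorems are proved in the appendix.

\section{Properties of stagewise with fading shrinkage}
\label{sec:props}

\subsection{Motivation: a correction followed by a dilation}

The schedule satisfies $t_k=\alpha_kt_{k-1}+\epsilon$. Hence the normalized iterates $z^{(k)}=x^{(k)}/t_k$ obey $z^{(1)}=\Delta/\epsilon$ and, for $k\ge2$,
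\begin{equation}
\label{eq:z}
z^{(k)}=\Big(1-\frac{\epsilon}{t_k}\Big)z^{(k-1)}+\frac{\epsilon}{t_k}\cdot\frac{\Delta}{\epsilon}.
\end{equation}
In particular $g(z^{(k)})\le1$. We can read \eqref{eq:z} as two moves. The first, from $t_{k-1}z^{(k-1)}$ to $t_{k-1}z^{(k)}$, is a Frank-Wolfe step for the old problem, with weight $\epsilon/t_k$. The second, from $t_{k-1}z^{(k)}$ to $t_kz^{(k)}$, dilates the estimate to match the new constraint.

\subsection{The cost of a dilation}

If $t$ increases and the estimate stays where it is, then the suboptimality grows at first order. If a nearly optimal estimate is dilated instead, the growth is of second order.

\begin{lemma}
\label{lem:dilate}
Let $g(z)\le1$, and define $F(u)=f(uz)-v(u)$ for $u\ge0$. For any $0<h\le t$ and $d\ge0$,
\begin{equation*}
\max_{u\in[t,t+d]}F(u)\le\Big(1+\frac dh\Big)F(t)+\frac L2\,d(h+d).
\end{equation*}
\end{lemma}

\begin{proof}
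By \eqref{eq:smooth} and the convexity of $v$, the function $F(u)-Lu^2/2$ is concave. Therefore
\begin{equation*}
F(t)\ge\frac{d}{h+d}F(t-h)+\frac{h}{h+d}F(t+d)-\frac L2hd.
\end{equation*}
As $F\ge0$, we may drop the first term on the right, which gives the bound at $u=t+d$. The bound is increasing in $d$, so it holds on all of $[t,t+d]$.
\end{proof}

This is a one-sided form of the classical Landau--Glaeser inequality, by which a nonnegative function of bounded curvature has a small slope wherever it is small. It needs no regularity of $\hx(t)$.

The lemma suggests the schedule. Suppose that the suboptimality is of order $L\epsilon t$, the level at which Frank-Wolfe steps of weight $\epsilon/t$ stall. One such step gains about $L\epsilon^2$. A dilation by $d$ loses about $Ld\sqrt{\epsilon t}$, as we see by taking $h\approx\sqrt{\epsilon t}$. The two balance at $d\approx\epsilon^{3/2}/\sqrt t$, which integrates to $t_k\approx\epsilon k^{2/3}$.

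\subsection{Related work}

The closest work is that of \citet{fgm}, who study shrunken stagewise for the lasso and relate it to subgradient descent and Frank-Wolfe. Their PATH-R-FS algorithm already lets the shrinkage factor vary across steps, and for the lasso, the recursion in Algorithm \ref{alg:fade} has the same form. Their guarantee concerns the suboptimality \emph{averaged} over the iterates, and is of order $k^{-1/2}$ at the best step size. Theorem \ref{thm:upper} improves this to $k^{-2/3}$, at every point of the path, for general losses and norms. A different way to make stagewise exact as $\epsilon\to0$ is to add backward steps; see \citet{zhaoyu}, and \citet{chen} for a related method for the generalized lasso.

A second line of work counts the \emph{pieces} of a path. Exact paths can have exponentially many \citep{gjm,mairal}. Approximate paths need only $O(1/\gamma)$ \citep{gjl}, or $O(1/\sqrt\gamma)$ under further conditions, and the latter order is sharp \citep{mairal,gmls,ndiaye}. A lower bound on the number of pieces says little about the total work, because neighboring problems might share nearly all of their computation. For ridge regularization they do: \citet{zhuliu} compute the path by gradient descent at about the cost of one solution by the same method. \citet{liugrigas} and \citet{dong} give upper bounds on the total work under strong convexity and additional smoothness. We are not aware of earlier lower bounds that separate the total cost of a path from the cost of a point by a polynomial factor.

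For a single value of $t$, the theory is well developed. Frank-Wolfe needs $O(\kappa)$ steps, and a sparsity argument shows that this is optimal among methods that add one atom at a time \citep{clarkson,jaggi,lan}. The upper bounds in the top row of our table for $q<\infty$ are due to \citet{nn} and \citet{nes05}, and lower bounds that match up to logarithms to \citet{gn}. Our first-order lower bounds borrow their basic ingredient, a smoothed maximum of shifted linear functions chosen by a resisting oracle, from \citet{ny} and \citet{gn}. The new step is to place $\sqrt\kappa$ such problems along a single path, in such a way that any query makes progress on at most two of them.

\section{Suboptimality bounds for entire paths}
\label{sec:bounds}

\subsection{Suboptimality under fading shrinkage}

We begin with the upper bound. Its proof, in Appendix \ref{app:upper}, is an induction based on Lemma \ref{lem:dilate}.

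\begin{theorem}
\label{thm:upper}
Let $g$ be any norm, and let $f$ be convex and satisfy \eqref{eq:smooth}. For every $k\ge1$ and $t\in[0,t_k]$, Algorithm \ref{alg:fade} satisfies $g(\tx(t))\le t$ and
\begin{equation*}
f(\tx(t))-v(t)\le4L\epsilon t_k=\frac{4Lt_k^2}{k^{2/3}}.
\end{equation*}
Its length on $[0,t_k]$ is at most $3t_kk^{1/3}$. In particular, for $\kappa\ge1$, running $k=\lceil8\kappa^{3/2}\rceil$ steps with $\epsilon=Tk^{-2/3}$ gives a $\gamma$-path on $[0,T]$ of length at most $7T\sqrt\kappa$.
\end{theorem}

\noindent
{\it Remark 1.} For the least squares loss, the optimality of $\hbeta(t)$ implies that any feasible $\beta$ satisfies
\begin{equation}
\label{eq:fit}
\|X\beta-X\hbeta(t)\|_2^2\le2\big(f(\beta)-v(t)\big).
\end{equation}
So the fitted values converge to the exact ones, uniformly over $[0,T]$, at the rate $k^{-1/3}$. This needs no monotonicity of the coefficient paths and no condition on the rank of $X$.

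\smallskip\noindent
{\it Remark 2.} The order $\kappa^{3/2}$ can also be reached without a single pass: solve \eqref{eq:prob} from scratch by Frank-Wolfe at about $\sqrt\kappa$ values of $t$, and fill the gaps using Lemma \ref{lem:dilate} (see Appendix \ref{app:foupper}). That scheme needs the accuracy to be fixed in advance. The next theorem implies that, in the worst case, warm starts cannot improve on it by more than a constant factor.

\subsection{Lower bounds for the lasso}

The following bound is a property of the lasso path itself, and makes no reference to an algorithm. It is proved in Appendix \ref{app:lasso}.

\begin{theorem}
\label{thm:lasso}
For every integer $m\ge1$ there is a lasso problem, with all columns of $X$ of equal norm and $L=9$, for which the following holds. Let $T=4$ and $\gamma=1/(1024m^2)$, so that $\kappa=(384m)^2$. Let $\tbeta$ be any $\gamma$-path, or more generally any map with
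\begin{equation}
\label{eq:close}
\|X\tbeta(t)-X\hbeta(t)\|_2^2\le2\gamma \quad\text{for all } t\in[0,T].
\end{equation}
Then at least $30m^3$ variables are active somewhere along $\tbeta$, and $\tbeta$ has $\ell_1$ length at least $m$.
\end{theorem}

\noindent
{\it Remark 1.} Any method that activates one variable per step therefore needs $\Omega(\kappa^{3/2})$ steps. This covers backward steps, away steps, line searches, and full refitting on the variables seen so far. In contrast, any one point of the path can be approximated to the same accuracy using $O(\kappa)$ variables. The same count applies to rank one updates under trace norm regularization, as we show after the proof.

\smallskip\noindent
{\it Remark 2.} Theorems \ref{thm:upper} and \ref{thm:lasso} together settle the trade-off between stability and accuracy. For $A\ge3$, the best worst-case suboptimality among paths of length at most $AT$ is of order $LT^2/A^2$, even with unlimited computation. (Take $k=\lfloor(A/3)^3\rfloor$ in the first theorem, and $m=\lfloor4A\rfloor+1$ in the second.) This confirms, in a quantitative form, the suggestion that exactness requires forgetting.

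\smallskip
The length bound also explains why the shrinkage has to vary.

\begin{corollary}
\label{cor:const}
There is a fixed lasso problem and a constant $\gamma_0>0$ such that, whenever $(1-\alpha)/\epsilon\le1/8$, the linearly interpolated iterates of Algorithm \ref{alg:const} fail to be a $\gamma_0$-path on $[0,4]$.
\end{corollary}

The condition on $\alpha$ and $\epsilon$ holds for every tuning under which $t_k$ ever reaches $8$. It also holds in the regime $(1-\alpha)/\epsilon\to0$ of Theorem 2 in \citet{tibs}. Hence the conclusion of that theorem does not hold in general without its additional assumption on the iterates.

\subsection{General first-order methods}

We now place no restriction on the form of the updates. A \emph{first-order method} knows $g$, $L$, $T$ and $\gamma$. It queries $(f(x),\nabla f(x))$ at points $x\in\R^n$, each chosen as a deterministic function of the earlier answers, and then reports a path. For $g=\|\cdot\|_q$, let $N_q$ be the smallest number of queries with which some method reports a $\gamma$-path for every convex $f$ that satisfies \eqref{eq:smooth} and $g^*(\nabla f(0))\le LT$. (The last condition is automatic if $f$ has a minimizer of norm at most $T$.) By rescaling, $N_q$ depends only on $q$, $\kappa$ and $n$. The next theorem is proved in Appendices \ref{app:folower} and \ref{app:foupper}.

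\begin{theorem}
\label{thm:fo}
There are positive constants $c,C,\kappa_0$, depending only on $q$, such that for all $\kappa\ge\kappa_0$ and $n\ge\kappa^4$,
\begin{gather*}
c\min\bigg\{\kappa\sqrt{\frac{\log n}{\log\kappa}},\,\frac{\kappa^{3/2}}{\log\kappa}\bigg\}
\le N_1\le C\min\Big\{\kappa\sqrt{\log n},\,\kappa^{3/2}\Big\}, \\
c\,\kappa^{\frac{3q-2}{2q+4}}\le N_q\le C\,\kappa^{\frac{3q-2}{2q+4}} \quad\text{for } 2<q<\infty, \\
c\,\frac{\kappa^{3/2}}{\log\kappa}\le N_\infty\le C\,\kappa^{3/2}.
\end{gather*}
\end{theorem}

\noindent
{\it Remark 1.} For $q=1$ and $q=\infty$, a path costs as much as $\sqrt\kappa$ unrelated problems, up to a logarithm of $\kappa$. For $2<q<\infty$, the curvature of the ball makes warm starts useful, and the ratio of the cost of a path to that of a point drops to $\kappa^{(q-2)/(2q+4)}$. This exponent tends to zero as $q\downarrow2$, in keeping with what is known for ridge regularization.

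\smallskip\noindent
{\it Remark 2.} Smoothness is measured in the norm $g$, as is natural for stagewise algorithms. The theorem does not preclude faster rates in terms of a Euclidean Lipschitz constant. Also, unlike in Theorem \ref{thm:lasso}, the hard losses here are not quadratic.

\section{Discussion}
\label{sec:disc}

We showed that a small change to the stagewise recursion makes it converge to the entire solution path, for any norm and any smooth convex loss. The number of steps that it takes and the distance that it travels are both of optimal order. In the $\ell_q$ geometries that we considered, the extra cost of a path over a single solution persists for all deterministic first-order methods.

Several questions remain. The constants in Theorems \ref{thm:upper} and \ref{thm:lasso} are far apart. Theorem \ref{thm:fo} leaves logarithmic gaps at $q=1$ and $q=\infty$, and it does not cover randomized methods. We also do not know how many multiplications by $X$ and $X^T$ are needed for a lasso path when dense updates are allowed. Finally, our criterion is optimization error. Pure stagewise can predict well even when it is far from the exact path, and it would be interesting to know which shrinkage schedule is best in terms of test error.

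\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Replacing $f(x)$ by $f(\epsilon x)/(L\epsilon^2)$, we may assume that $L=\epsilon=1$. Feasibility follows from \eqref{eq:z}. Let $F_k(u)=f(uz^{(k)})-v(u)$. We show by induction that $F_k\le4t_k$ on $[t_{k-1},t_k]$.

For $k=1$, convexity and \eqref{eq:dir} give $v(u)\ge f(0)+u\langle\nabla f(0),z^{(1)}\rangle$. Smoothness then gives
\begin{equation}
\label{eq:first}
F_1(u)\le u^2/2 \quad\text{for all } u\ge0.
\end{equation}

For $k\ge2$, write $x=x^{(k-1)}$, $t=t_{k-1}\ge1$, $t'=t_k$, and $d=t'-t$. By concavity of $k^{2/3}$,
\begin{equation*}
d\le\tfrac23(k-1)^{-1/3}=\tfrac23t^{-1/2}.
\end{equation*}
From \eqref{eq:z} we have $tz^{(k)}=x+(t\Delta-x)/t'$. Here $g(t\Delta-x)\le2t$, and
\begin{equation*}
\langle\nabla f(x),t\Delta-x\rangle\le\langle\nabla f(x),\hx(t)-x\rangle\le-F_{k-1}(t).
\end{equation*}
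Smoothness and the inductive hypothesis thus yield
\begin{equation*}
F_k(t)\le\Big(1-\frac1{t'}\Big)F_{k-1}(t)+\frac{2t^2}{t'^2}\le4t-\frac{2t}{t'}.
\end{equation*}
We now apply Lemma \ref{lem:dilate}. If $t\le8$, take $h=t$. As $dt'=dt+d^2\le\frac23\sqrt8+\frac49<4$,
\begin{equation*}
\max_{[t,t']}F_k\le\frac{t'}{t}\Big(4t-\frac{2t}{t'}\Big)+\frac{dt'}2\le4t'.
\end{equation*}
If $t>8$, take $h=\sqrt{8t}<t$. Then $d\,(F_k(t)/h+h/2)\le d\sqrt{8t}\le\frac23\sqrt8<2$, and so
\begin{equation*}
\max_{[t,t']}F_k\le4t-\frac{2t}{t'}+2+\frac{d^2}2=4t+\frac{2d}{t'}+\frac{d^2}2\le4t'.
\end{equation*}
This completes the induction.

The radial segments of the path have total length at most $t_k\le k$. For $i\ge2$, the jump at $t_{i-1}$ has size $t_{i-1}\,g(z^{(i)}-z^{(i-1)})\le2$. Hence the length is at most $3k=3t_kk^{1/3}$. The last claim of the theorem follows from $8\kappa^{3/2}\le k\le9\kappa^{3/2}$. \qed

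\subsection{Proofs of Theorem \ref{thm:lasso} and Corollary \ref{cor:const}}
\label{app:lasso}

The predictors come in blocks, one for each of $m+1$ points on a parabola. The lasso visits the blocks one after another, and spreads its weight evenly within each.

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
Let $s=32m^2$. For $j=0,\ldots,m$, define
\begin{equation*}
\theta_j=1+\frac jm, \qquad
\rho_j=\sqrt{9-\theta_j^2-\theta_j^4/4}, \qquad
\tau_j=\frac{6}{\theta_j+\theta_j^3/2}.
\end{equation*}
Then $1\le\rho_j^2\le8$ and $4=\tau_0>\cdots>\tau_m=1$. Index the variables by pairs $(j,i)$, with $1\le i\le s$, and let $e_{ji}$ be the standard basis of $\R^{(m+1)s}$. In $\R^2\times\R^{(m+1)s}$, take
\begin{equation*}
X_{ji}=\big(\theta_j,\,-\theta_j^2/2,\,\rho_je_{ji}\big), \qquad y=(6,0,0).
\end{equation*}
Every column has norm 3, so $L=9$. Also $\|Xb\|_2\ge\|b\|_2$ for all $b$, so the lasso solution is unique.

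We claim that $\hbeta(\tau_j)=(\tau_j/s)\sum_ie_{ji}$. The residual of this vector has first two coordinates $(\tau_j\theta_j^2/2)(\theta_j,1)$, so its inner product with $X_{li}$ equals
\begin{equation*}
\frac{\tau_j\theta_j^2}{4}\big(\theta_j^2-(\theta_l-\theta_j)^2\big)-1\{l=j\}\,\frac{\rho_j^2\tau_j}{s}.
\end{equation*}
Put $\lambda=\tau_j\theta_j^4/4-\tau_j/(4m^2)$. For $l\ne j$ the inner product lies in $[0,\lambda]$, because $1/m\le|\theta_l-\theta_j|\le1\le\theta_j$. For $l=j$ it does not depend on $i$, and is at least $\lambda$, because $\rho_j^2/s\le1/(4m^2)$. The vector has $\ell_1$ norm $\tau_j$, so the KKT conditions hold, and the claim follows.

By \eqref{eq:fit}, a $\gamma$-path satisfies \eqref{eq:close}, and \eqref{eq:close} implies
\begin{equation}
\label{eq:l2}
\|\tbeta(\tau_j)-\hbeta(\tau_j)\|_2^2\le2\gamma=\frac1{16s}, \qquad j=0,\ldots,m.
\end{equation}
Each zero of $\tbeta(\tau_j)$ in block $j$ contributes at least $1/s^2$ to the left-hand side. So at least $15s/16=30m^2$ variables of this block are active at $\tau_j$. Summing over $j$ gives the first assertion.

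By \eqref{eq:l2} and Cauchy-Schwarz, $\tbeta(\tau_j)-\hbeta(\tau_j)$ has $\ell_1$ norm at most $1/4$ on any one block. Thus $\tbeta(\tau_j)$ has $\ell_1$ norm at least $3/4$ on block $j$, and at most $1/4$ on each other block. Looking at blocks $j$ and $j+1$, we get $\|\tbeta(\tau_j)-\tbeta(\tau_{j+1})\|_1\ge1$. Summing over $j$ gives the second assertion.
\end{proof}

For the trace norm, take the loss $\frac12\|y-X\,\mathrm{diag}(B)\|_2^2+\frac12\sum_{a\ne b}B_{ab}^2$ on square matrices $B$. The trace norm dominates both $\|\mathrm{diag}(B)\|_1$ and the Frobenius norm. Hence $L\le10$, the solutions are the diagonal matrices built from $\hbeta(t)$, and a $\gamma$-path satisfies \eqref{eq:l2} in Frobenius norm. Let $P$ be the projection onto the span of the columns of all matrices on such a path. Then $\sum_i\|(I-P)e_{ji}\|_2^2\le s/16$ for each $j$, so $\mathrm{tr}(P)\ge30m^3$. At least this many rank one matrices are needed to span the path.

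\begin{proof}[Proof of Corollary \ref{cor:const}]
While $t_{k-1}\le4$ we have $(1-\alpha)t_{k-1}\le\epsilon/2$. Hence $t_k-t_{k-1}\ge\epsilon/2$ and, as $g(x^{(k-1)})\le t_{k-1}$, also $g(x^{(k)}-x^{(k-1)})\le3\epsilon/2$. The interpolated path is therefore 3-Lipschitz on $[0,4]$, and has length at most 12 there. Now apply Theorem \ref{thm:lasso} with $m=13$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fo}: lower bounds}
\label{app:folower}

The case $q=1$ uses Lemma \ref{lem:riesz}, which is given after the proof. By rescaling, take $L=5$ and $T=3$. Let $m=\lfloor\sqrt\kappa/15\rfloor$, so that $\gamma=45/\kappa\le1/(5m^2)$. Let $p=q$ if $2<q<\infty$, and $p=3\log m$ otherwise. Define
\begin{equation*}
r=\bigg\lfloor\frac{m^{2(q-2)/(q+2)}}{49p}\bigg\rfloor \;\text{ if } q>2, \qquad
r=\bigg\lfloor\min\bigg\{\frac m{20}\sqrt{\frac{\log n}p},\,\frac{m^2}{196p}\bigg\}\bigg\rfloor \;\text{ if } q=1,
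\end{equation*}
where the exponent of $m$ is read as 2 when $q=\infty$. For $\kappa$ large we have $p\ge2$ and $1\le r\le m^2/49$. We show that a method making $N<mr/2$ queries must fail, which gives all three lower bounds. Set
\begin{equation*}
a=\frac1{m\sqrt{20r}}, \qquad \theta=\frac{7\sqrt{pr}}m, \qquad \tau_j=1+\frac jm, \quad j=1,\ldots,m.
\end{equation*}

\medskip\noindent
{\it The template.} Let $\pi$ range over probability vectors indexed by $(j,i)\in\{1,\ldots,m\}\times\{1,\ldots,r\}$. We call $j$ the block of the index $(j,i)$. Write $\bar\tau=\sum\pi_{ji}\tau_j$ and $p'=p/(p-1)$. For $\sigma\in\R$ and $w\in\R^{mr}$, define $\Phi(\sigma,w)=\max_\pi Q(\pi;\sigma,w)$, where
\begin{equation*}
Q=(\sigma-3)^2-\frac12(\bar\tau-\sigma)^2
+\sum_{j,i}\pi_{ji}\Big[aw_{ji}-2a^2i-\frac12(\tau_j-\sigma)^2\Big]-\frac{a^2}2\|\pi\|_{p'}^2.
\end{equation*}
The terms in $\sigma^2$ cancel. So $Q$ is affine in $(\sigma,w)$, with gradient $(2\bar\tau-6,a\pi)$, and $\Phi$ is convex.

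The function $\frac12\|\cdot\|_{p'}^2$ is $1/(p-1)$-strongly convex with respect to $\|\cdot\|_{p'}$ \citep{bcl}. Hence the maximizer $\pi$ is unique, and any other $\tilde\pi$, with mean $\bar\tau+\delta$, satisfies
\begin{equation*}
Q(\tilde\pi;\sigma,w)\le\Phi(\sigma,w)-\frac{\delta^2}2-\frac{a^2}{2(p-1)}\|\tilde\pi-\pi\|_{p'}^2.
\end{equation*}
Moving to $(\sigma+d,w+\xi)$ adds $(2\bar\tau-6)d+a\langle\pi,\xi\rangle+2\delta d+a\langle\tilde\pi-\pi,\xi\rangle$ to the left-hand side. Applying H\"older's inequality, and maximizing over $\delta$ and $\|\tilde\pi-\pi\|_{p'}$, we obtain
\begin{equation}
\label{eq:phi}
0\le\Phi(\sigma+d,w+\xi)-\Phi(\sigma,w)-(2\bar\tau-6)d-a\langle\pi,\xi\rangle\le2d^2+\frac{p-1}2\|\xi\|_p^2.
\end{equation}
In particular, $\Phi$ is differentiable, with gradient $(2\bar\tau-6,a\pi)$.

\medskip\noindent
{\it A query advances at most two blocks.} Suppose that $w_{ji}=0$ whenever $i>n_j$, for some integers $0\le n_j\le r$. We claim that the maximizer has $\pi_{ji}=0$ for $i\ge n_j+2$, and has $\pi_{j,n_j+1}>0$ for at most two values of $j$.

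With $\sigma'=2\sigma-\bar\tau$, define the scores
\begin{equation*}
S_{ji}=aw_{ji}-2a^2i-\tfrac12(\tau_j-\sigma')^2.
\end{equation*}
Up to a constant not depending on $(j,i)$, we have $\partial Q/\partial\pi_{ji}=S_{ji}-a^2\zeta_{ji}$, where $\zeta_{ji}=\|\pi\|_{p'}^{2-p'}\pi_{ji}^{p'-1}\in[0,1]$. These partial derivatives are maximal on the support of $\pi$. So every index in the support has a score within $a^2$ of the largest score. If $i\ge n_j+2$ then $S_{ji}\le S_{j,n_j+1}-2a^2$, which proves the first claim.

If three indices of the form $(j,n_j+1)$ were in the support, then their values of $\frac12(\tau_j-\sigma')^2$ would differ pairwise by less than $2a^2r=1/(10m^2)$. But two of the three points $\tau_j$ lie weakly on the same side of $\sigma'$, and for these the difference is at least $1/(2m^2)$. This proves the second claim.

\medskip\noindent
{\it The loss.} We take
\begin{equation*}
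f(x)=\Phi\Big(\langle u_0,x\rangle,\,\frac{Ux}{3\sqrt p}\Big),
\end{equation*}
where $U$ has rows $u_{ji}$, and $u_0$ and all $u_{ji}$ have dual norm at most 1. They are laid out as follows.
\begin{itemize}
\item If $q>2$, then $u_0$ is the first coordinate vector. Each $u_{ji}$ has dual norm exactly 1, and is supported on its own set of $m^3+1$ further coordinates. There is room for this, as $n\ge\kappa^4$.
\item If $q=1$, then $u_0$ is the vector of all ones. Each block $j$ has its own set of $n'=\lfloor n/m\rfloor$ coordinates, which supports $u_{j1},\ldots,u_{jr}$. These vectors are generated in order by Lemma \ref{lem:riesz}, with $M=m^3$. The lemma applies, since $\theta\le1/2$ and $4\theta^2r\le\frac12\log n$, while $n'\ge4m^3\sqrt n$ and $N+1\le M-r-1$.
\end{itemize}
In both cases, each $u_{ji}$ can be made orthogonal to any $N+1$ vectors specified at the time that it is chosen.

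We have $\|Ux\|_p\le3\|x\|_q$. For $2<q<\infty$ this follows from the disjoint supports, and otherwise from $(mr)^{1/p}\le m^{3/p}<3$. By \eqref{eq:phi}, the remainder in the linear approximation of $f$ over an increment $z$ is then at most $\frac52\|z\|_q^2$. For a convex function this is equivalent to \eqref{eq:smooth} with $L=5$ \citep[Theorem 2.1.5]{nes18}. Also $g^*(\nabla f(0))\le4+a\le LT$. So $f$ is admissible.

\medskip\noindent
{\it The adversary.} We keep counters $n_j$, initially zero, such that exactly the rows $u_{ji}$ with $i\le n_j$ have been chosen. Given a query $x$, compute $(\sigma,w)$ with the entries of $w$ for unchosen rows set to zero, and find the maximizer $\pi$. For each of the at most two indices $(j,n_j+1)$ in its support, choose that row orthogonal to all queries so far, including $x$, and increase $n_j$ by one. Then return the value $\Phi(\sigma,w)$ and the gradient
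\begin{equation*}
(2\bar\tau-6)u_0+\frac a{3\sqrt p}\sum_{j,i}\pi_{ji}u_{ji},
\end{equation*}
which involves chosen rows only.

After $N<mr/2$ queries, some block $j$ has $n_j<r$. Let $t^*=\tau_j+1/(32m^2)\le T$, and let $\tx$ be the point that the method reports at $t^*$. Choose all remaining rows orthogonal to the queries and to $\tx$. Every row is orthogonal to the queries at which it was treated as zero, so all answers agree with the resulting $f$.

\medskip\noindent
{\it The reported point is poor.} We may assume that $\tx$ is feasible. At $\tx$ we then have $\sigma\le t^*$ and $w_{jr}=0$. Taking $\pi$ to be the point mass at $(j,r)$,
\begin{equation}
\label{eq:poor}
f(\tx)\ge(\tau_j-3)^2-(6-2\tau_j)(\sigma-\tau_j)-2a^2r-\frac{a^2}2\ge(\tau_j-3)^2-\frac1{4m^2}.
\end{equation}

\medskip\noindent
{\it A better point exists.} We exhibit $x^*$ with $\|x^*\|_q\le t^*$ and
\begin{equation}
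\label{eq:star}
\langle u_0,x^*\rangle=\tau_j, \qquad
\langle u_{ji},x^*\rangle\le-\theta, \qquad
\langle u_{li},x^*\rangle=0, \qquad\text{for all $i$ and all } l\ne j.
\end{equation}
For $q=1$, take $\tau_j$ times the probability vector that Lemma \ref{lem:riesz} provides for block $j$. For $q>2$, take $x^*=\tau_ju_0-\theta\sum_ib_i$, where $b_i$ is supported on the coordinates of $u_{ji}$ and has $\|b_i\|_q=\langle u_{ji},b_i\rangle=1$. If $q=\infty$, then $\theta\le1$, and so $\|x^*\|_\infty=\tau_j$. If $q<\infty$, then the choice of $r$ gives $r\theta^q\le1/(49qm^2)$, and so
\begin{equation*}
\|x^*\|_q=(\tau_j^q+r\theta^q)^{1/q}\le\tau_j+r\theta^q\le t^*.
\end{equation*}

By \eqref{eq:star}, every square bracket in the definition of $Q$ is at most $-1/(2m^2)$ at $x^*$. In block $j$ this is because $a\theta/(3\sqrt p)=7/(3\sqrt{20}\,m^2)>1/(2m^2)$. In any other block $l$ it is because $|\tau_l-\tau_j|\ge1/m$. Hence $v(t^*)\le(\tau_j-3)^2-1/(2m^2)$. Together with \eqref{eq:poor}, this gives $f(\tx)-v(t^*)\ge1/(4m^2)>\gamma$, and the method fails. \qed

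\medskip
The helper lemma is an online version of the classical Riesz product construction.

\begin{lemma}
\label{lem:riesz}
Let $0<\theta\le1/2$, $M\ge r+1$, and $n'\ge4M\exp(4\theta^2r)$. One can choose $u_1,\ldots,u_r\in[-1,1]^{n'}$ in order, each orthogonal to any $M-r-1$ vectors specified just before it is chosen, so that some probability vector $b$ satisfies $\langle u_i,b\rangle\le-\theta$ for all $i$.
\end{lemma}

\begin{proof}
Products of vectors are taken coordinatewise, and $\E$ denotes the average over coordinates. Let $\rho_0=1$ and $\rho_i=\rho_{i-1}(1-2\theta u_i)\ge0$. At step $i$, consider the subspace orthogonal to the specified vectors and to
\begin{equation*}
\rho_{i-1}, \qquad \rho_{i-1}^2, \qquad \rho_{i-1}u_l \;\; (l<i).
\end{equation*}
Choose $u_i$ to be an extreme point of its intersection with the cube. The codimension is at most $M$, so all but at most $M$ coordinates of $u_i$ equal $\pm1$.

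The orthogonality relations give $\E\rho_i=1$, $\E\rho_i^2\le(1+4\theta^2)^i$, and $\E\rho_iu_l=\E\rho_{i-1}u_l$ for $l<i$. By Cauchy-Schwarz,
\begin{equation*}
\E\rho_{i-1}(1-u_i^2)\le\sqrt{M/n'}\,\exp(2\theta^2r)\le1/2.
\end{equation*}
Therefore $\E\rho_ru_i=\E\rho_iu_i=-2\theta\,\E\rho_{i-1}u_i^2\le-\theta$. Take $b=\rho_r/n'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fo}: upper bounds}
\label{app:foupper}

The bound $C\kappa^{3/2}$ is Theorem \ref{thm:upper}. For the others, rescale so that $L=T=1$ and $\gamma=1/\kappa$.

\medskip\noindent
{\it The case $q=1$.} Let $h=1/\lceil\sqrt{2\kappa}\rceil$. Solve \eqref{eq:prob} to accuracy $\gamma/4$ at $t=h,2h,\ldots,1$, and dilate each solution over the following interval. By Lemma \ref{lem:dilate} with $d=h$, the suboptimality is at most $\gamma/2+h^2\le\gamma$. On $[0,h]$ use the first stagewise direction, and \eqref{eq:first}. So far the argument applies to any norm. An $\ell_1$ ball is a linear image of the simplex in $\R^{2n}$, on which the accelerated method with entropy prox-function has error $O(\log(2n)/k^2)$ after $k$ queries \citep[Theorem 2]{nes05}. Each grid point thus costs $O(\sqrt{\kappa\log n})$, for a total of $O(\kappa\sqrt{\log n})$.

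\medskip\noindent
{\it The case $2<q<\infty$.} We use warm starts on a penalized problem, along with Lemma \ref{lem:accel} below. Let $B$ be the unit ball and $R(x)=\|x\|_q^q$. Clarkson's inequality gives
\begin{equation}
\label{eq:unif}
R(x)\ge R(z)+\langle\nabla R(z),x-z\rangle+2^{1-q}\|x-z\|_q^q.
\end{equation}
For $\mu\ge0$, let $x_\mu$ minimize $f+\mu R$ over $B$, let $\psi(\mu)$ be the minimum value, and let $t_\mu=\|x_\mu\|_q$. For $x\in B$, write
\begin{equation*}
G_x(\mu)=f(x)+\mu R(x)-\psi(\mu)\ge0.
\end{equation*}

\medskip\noindent
{\it Reduction to the penalized problem.} It suffices to find a finite set $S\subseteq B$ containing 0, with known values of $f$, such that $\min_{x\in S}G_x(\mu)\le\gamma$ for all $\mu\ge0$. Indeed, for $t\in[0,1]$, linear programming duality over probability vectors $\pi$ on $S$ gives
\begin{align*}
\min\Big\{\sum_x\pi_xf(x):\sum_x\pi_xR(x)\le t^q\Big\}
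&=\max_{\mu\ge0}\,\min_{x\in S}\,\big\{f(x)+\mu R(x)-\mu t^q\big\} \\
&\le\gamma+\sup_{\mu\ge0}\,\{\psi(\mu)-\mu t^q\}\le\gamma+v(t).
\end{align*}
By convexity of $f$ and $R$, the optimal mixture $\sum_x\pi_xx$ is feasible and $\gamma$-suboptimal at $t$.

\medskip\noindent
{\it Stability in $\mu$.} The number $t_\mu$ minimizes $v(t)+\mu t^q$ over $[0,1]$. All slopes of $v$ are at least $-1$, because $g^*(\nabla f(0))\le1$. It follows that
\begin{equation}
\label{eq:tmu}
t_\mu\le\min\{1,\mu^{-1/(q-1)}\}.
\end{equation}
Let $0<\mu'<\mu$. If $t_\mu<t_{\mu'}$, then the one-sided optimality conditions and the convexity of $v$ give
\begin{equation*}
q\mu't_{\mu'}^{q-1}\le-v'_-(t_{\mu'})\le-v'_+(t_\mu)\le q\mu t_\mu^{q-1}.
\end{equation*}
As $q/(q-1)\le2$, we get $R(x_\mu)\ge(\mu'/\mu)^2R(x_{\mu'})$. This is also trivially true if $t_\mu\ge t_{\mu'}$. Hence, for $0<d<\mu$ and $x\in B$,
\begin{align}
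\nonumber
G_x(\mu-d)+G_x(\mu+d)-2G_x(\mu)&=2\psi(\mu)-\psi(\mu-d)-\psi(\mu+d) \\
\label{eq:warm}
&\le d\,\big(R(x_{\mu-d})-R(x_{\mu+d})\big)\le\frac{4d^2}{\mu}R(x_{\mu-d}).
\end{align}

\medskip\noindent
{\it The grid.} Set $\delta=\gamma/3$, $j_-=\lfloor\log_2\delta\rfloor$, and $j_+=\lceil(q-1)\log_2(1/\delta)\rceil$. For $j_-\le j<j_+$, let
\begin{equation*}
\omega_j=\min\{2^j,2^{-j/(q-1)}\}\ge\delta/2,
\end{equation*}
and divide $[2^j,2^{j+1}]$ into $\lceil2\sqrt{\omega_j/\delta}\rceil$ equal cells. On this interval $2^jR(x_\mu)\le\omega_j$, by \eqref{eq:tmu}. So \eqref{eq:warm} shows that if $G_x\le\delta$ at the right end of a cell, then $G_x\le3\delta$ on the whole cell.

We sweep through the grid downward, starting from $x=0$. This point has $G_0(\mu)\le t_\mu\le\delta$ for all $\mu\ge2^{j_+}$. At each new grid point, we use Lemma \ref{lem:accel} to reduce the error from $3\delta$ to $\delta$. The final point has $G_x\le2\delta$ on $[0,2^{j_-}]$, since $0\le R\le1$ on $B$. The points so obtained form the required set $S$.

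\medskip\noindent
{\it The total cost.} By \eqref{eq:unif}, the warm start at $\mu$ is within distance $(3\cdot2^{q-1}\delta/\mu)^{1/q}$ of $x_\mu$. By Lemma \ref{lem:accel}, this grid point costs at most a constant times $1+\mu^{-2/(q+2)}\delta^{-(q-2)/(q+2)}$ queries. Summing, the total is at most a constant times
\begin{equation*}
\sum_j\sqrt{\omega_j/\delta}\,\Big(1+2^{-2j/(q+2)}\,\delta^{-(q-2)/(q+2)}\Big)
\le C\,\delta^{-\frac12-\frac{q-2}{q+2}}=C\,\delta^{-\frac{3q-2}{2q+4}}.
\end{equation*}
Here the series converges geometrically in both directions, because $2/(q+2)<1/2$. \qed

\medskip
The last lemma is the rate of \citet{nn}, in composite form; see also \citet{dg}. We include the standard argument for completeness.

\begin{lemma}
\label{lem:accel}
In the above setting, given $x_0\in B$ and a bound $\rho\ge\|x_0-x_\mu\|_q$, one can find with $k$ queries a point $x_k\in B$ with $G_{x_k}(\mu)\le2^{q+1}\rho^2k^{-(q+2)/q}$.
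\end{lemma}

\begin{proof}
Let $\phi=f+\mu R$, and let $D$ be the Bregman divergence of $R(\cdot-x_0)$. Put $s_0=\rho k^{-1/q}$, $K=2^{q-1}s_0^{2-q}$, $\eta_i=2/(i+1)$, and $A_i=i(i+1)/2$. From $z_0=x_0$, iterate
\begin{gather*}
y_i=(1-\eta_i)x_{i-1}+\eta_iz_{i-1}, \qquad
z_i=\argmin_{z\in B}\,\{i\,\ell_i(z)+KD(z,z_{i-1})\}, \\
x_i=(1-\eta_i)x_{i-1}+\eta_iz_i,
\end{gather*}
where $\ell_i(z)=f(y_i)+\langle\nabla f(y_i),z-y_i\rangle+\mu R(z)\le\phi(z)$. Write $s_i=\|z_i-z_{i-1}\|_q$ for $i\ge1$. Smoothness and convexity give
\begin{equation*}
A_i\phi(x_i)\le A_{i-1}\phi(x_{i-1})+i\,\ell_i(z_i)+s_i^2.
\end{equation*}
The optimality of $z_i$ and \eqref{eq:unif} give
\begin{equation*}
i\,\ell_i(z_i)\le i\,\phi(x_\mu)+KD(x_\mu,z_{i-1})-KD(x_\mu,z_i)-s_0^{2-q}s_i^q.
\end{equation*}
Since $s^2-s_0^{2-q}s^q\le s_0^2$ for all $s\ge0$, summing over $i$ yields
$A_kG_{x_k}(\mu)\le K\rho^q+ks_0^2=(2^{q-1}+1)ks_0^2$, which implies the claim.
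\end{proof}

\end{document}
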